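# Outer Approximation Algorithms for Solving Unary Programs to Relative Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Horst and Raber gave convergent outer approximation algorithms for unary programs, without a bound on the number of subproblems. We give a deterministic convergent algorithm for which this number is polynomial at every fixed relative accuracy $\varepsilon$. For a unary program over a polytope, with matrices of order $n$, it solves $O(\varepsilon^{-3}n^{1/\varepsilon+4}\log n)$ convex subproblems of the original size, each assumed to be solved exactly. It either proves infeasibility or returns a point of the polytope whose objective value is at most the optimum and whose matrix is positive semidefinite, with second largest eigenvalue at most $\varepsilon$ times the largest. For relative accuracy in the Schatten $p$-norm, $1<p<\infty$, a second algorithm needs $\exp(O_p(n^{1/p}/\varepsilon))$ subproblems. For small $\varepsilon$ and sufficiently large $n$, both exponents are optimal up to constant factors among methods which cover the unary matrices by convex sets. Under the exponential time hypothesis, any algorithm for the first task needs a polynomial degree of order at least $1/(\varepsilon\log(1/\varepsilon))$.

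**Key words:** Unary programs, Rank-one constraints, Outer approximation, Relative accuracy, Complexity

## 1. Introduction

Let $n\ge2$, let $\mathcal S_n$ be the space of real symmetric $n\times n$ matrices with inner product $A\cdot B=\operatorname{tr}(AB)$, and let

$$\mathcal U_n=\{xx^T:x\in\mathbb R^n\}$$

be the cone of *unary* matrices. Given an affine map $U:\mathbb R^d\to\mathcal S_n$, a vector $h\in\mathbb R^d$ and a bounded polyhedron $P=\{z:Az\le b\}$ with $m$ inequalities, consider the *unary program* (UP)

$$\min\{h^Tz: z\in P,\ U(z)\in\mathcal U_n\}.\tag{1.1}$$

We write $F$ for its feasible set and $\mu^*$ for its optimal value, with $\mu^*=\infty$ if $F=\emptyset$. Eigenvalues are indexed so that $\lambda_1\le\dots\le\lambda_n$.

Ramana (1993) observed that all-quadratic problems can be written in the form (1.1), and proposed a cutting plane method. Horst and Raber (1998) supplied algorithms with a convergence guarantee. Their iterates lie in $P$, have objective value at most $\mu^*$, and accumulate only at optimal solutions. They give no rate, and their experiments identify the growth of the dimension as the main obstacle.

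Other convergent schemes followed. For the successive convex relaxations of Kojima and Tunçel (2000), the number of major iterations was bounded by Kojima and Takeda (2001), but each such iteration involves a whole family of subproblems. Bienstock et al. (2020) prove convergence of closures of cuts derived from balls. Disjunctions along eigenvectors are used by Saxena et al. (2010) and Bertsimas et al. (2023). We know of no bound on the total number of subproblems of these methods that is subexponential in $n$.

Subexponential bounds are known for a related feasibility problem: given a subspace containing a rank-one matrix, find a rank-one matrix within relative Frobenius distance $\varepsilon$ of it. Barak et al. (2017) solve this problem in time $\exp(\tilde O(\sqrt n/\varepsilon^2))$ by sum-of-squares relaxations. Anderson et al. (2026) obtain $\exp(O(\sqrt n\log n/\varepsilon))$; see also Jeronimo et al. (2026a, b).

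Our purpose is to keep the guarantees of Horst and Raber and to determine how many subproblems are needed. Let $0<\varepsilon\le1$ and $1<p\le\infty$. We call $U\in\mathcal S_n$ *$(p,\varepsilon)$-unary* if

$$U\succeq0\quad\text{and}\quad\big\|(\lambda_1(U),\dots,\lambda_{n-1}(U))\big\|_p\le\varepsilon\,\lambda_n(U).\tag{1.2}$$

A *$(p,\varepsilon)$-solution* is a point $z\in P$ such that $U(z)$ is $(p,\varepsilon)$-unary and $h^Tz\le\mu^*$. An algorithm *solves (UP) to accuracy $(p,\varepsilon)$* if it returns such a point or correctly reports that $F=\emptyset$. As in Horst and Raber (1998), subproblems and eigenvalue problems are taken to be solved exactly. We prove the following.

1. Accuracy $(\infty,\varepsilon)$ is reached deterministically with $O(\varepsilon^{-3}n^{1/\varepsilon+4}\log n)$ convex subproblems (Proposition 5.1). The bound does not depend on $d$, $m$ or the size of the data. If an additive tolerance is also allowed, linear subproblems suffice (Proposition 5.3).
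2. For $1<p<\infty$, accuracy $(p,\varepsilon)$ is reached deterministically with $\exp(O_p(n^{1/p}/\varepsilon))$ convex subproblems (Proposition 6.1).
3. For small $\varepsilon$ and $n$ sufficiently large, any method which covers the unary matrices by convex sets needs $n^{\Omega(1/\varepsilon)}$ sets in the worst case for $p=\infty$, and $\exp(\Omega(n^{1/p}/\varepsilon))$ sets for $p<\infty$ (Propositions 7.1 and 7.3). Under the exponential time hypothesis, the first bound extends to the running time of all deterministic algorithms, with a loss of $\log(1/\varepsilon)$ in the exponent (Proposition 7.2).

For $p=2$, the second result removes the factor $\log n$ from the exponent quoted above, and it admits inequalities and an objective function. This comparison concerns symmetric matrices and counts convex subproblems. The cited papers also treat rectangular matrices.

Section 2 relates approximate solutions to convergence and to quadratic systems. Section 3 collects preliminaries and recalls the approach of Horst and Raber. The cuts are derived in Section 4, and the two algorithms are presented in Sections 5 and 6. Section 7 contains the lower bounds and Section 8 some concluding remarks.

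## 2. Approximate solutions and quadratic systems

For matrices, $\|\cdot\|_p$ denotes the Schatten norm, that is, the $\ell_p$-norm of the eigenvalues. The conjugate exponent of $p$ is $p'$, and $\|\cdot\|$ is the Euclidean vector norm.

**PROPOSITION 2.1.** *Let $\varepsilon_k\to0$, and let $z^k$ be a $(p,\varepsilon_k)$-solution for every $k$. Then $F\neq\emptyset$, and every accumulation point of $\{z^k\}$ is an optimal solution of (UP).*

*Proof.* Since $P$ is compact, accumulation points exist and $\lambda_n(U(z^k))$ is bounded. By (1.2) and continuity, an accumulation point $z^*$ satisfies $U(z^*)\succeq0$ and $\lambda_{n-1}(U(z^*))=0$. Hence $z^*\in F$. Moreover, $h^Tz^*\le\mu^*$. □

Thus either of our algorithms, run with $\varepsilon=1,\frac12,\frac13,\dots$, is convergent in the sense of Horst and Raber and detects infeasibility after finitely many runs.

Next, suppose that the system $x^TQ^ix\le0$, $i=1,\dots,r$, with $Q^i\in\mathcal S_n$, has a nonzero solution. Associate with it the feasible unary program with $h=0$ over the polytope of matrices

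$$\{U\in\mathcal S_n: Q^i\cdot U\le0\ (i=1,\dots,r),\ \operatorname{tr}U=1,\ |U_{jl}|\le1\ \text{for all } j,l\}.$$

**PROPOSITION 2.2.** *Let $U$ be a $(p,\varepsilon)$-solution of this program and $v$ a unit eigenvector for $\lambda_n(U)$. Then $v^TQv\le\varepsilon\|Q\|_{p'}$ for every nonnegative combination $Q$ of the $Q^i$. If the inequalities $Q^i\cdot U\le0$ define a subspace, then $vv^T$ has distance at most $\varepsilon$ from it in the norm $\|\cdot\|_p$.*

*Proof.* We have $\lambda_n(U)>0$ and $U/\lambda_n(U)=vv^T+R$ with $\|R\|_p\le\varepsilon$. This gives the second assertion. The first follows from $v^TQv\le-Q\cdot R$ and Hölder's inequality. □

## 3. Preliminaries and the approach of Horst and Raber

For a unit vector $u$, let $\Pi_u=\mathrm{Id}-uu^T$.

**LEMMA 3.1.** *If $U\succeq0$ and $\|\Pi_uU\Pi_u\|_p\le\varepsilon\,u^TUu$, then $U$ is $(p,\varepsilon)$-unary.*

*Proof.* By Cauchy interlacing (Horn and Johnson, 1985), for $i<n$ the number $\lambda_i(U)\ge0$ is at most the $i$-th eigenvalue of the compression of $U$ to $u^\perp$. Also $u^TUu\le\lambda_n(U)$. □

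**LEMMA 3.2 (Carathéodory).** *Let $q\ge1$ be an integer. Every finitely supported probability measure on the unit sphere of $\mathbb R^n$ can be replaced by a probability measure on at most $\binom{n+2q-1}{2q}$ of its points, without changing the integral of any form of degree $2q$.*

*Proof.* If there are more points, their vectors of monomials of degree $2q$ are linearly dependent. Move the weights along a dependence until the first weight vanishes, and repeat. The total mass is preserved because $\|u\|^{2q}$ is a form of degree $2q$. □

For a nonempty orthonormal family $(w_i)_{i\in I}$ and $\varphi>0$, put

$$B(w,I,\varphi)=\Big\{\frac{\sqrt\varphi}{2}\sum_{i\in I}k_iw_i:\ k\in\mathbb Z^I,\ |I|\le\|k\|^2\le4|I|\Big\}.$$

**LEMMA 3.3.**

(i) *If $\sum_{i\in I}(w_i^Tx)^2\ge\varphi|I|$, then some $v\in B(w,I,\varphi)$ satisfies $v^Tx\ge\|v\|^2$.*

(ii) *For an integer $t\ge|I|$, at most $(9/2)^t$ vectors $k\in\mathbb Z^I$ satisfy $\|k\|^2=t$.*

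*Proof.* (i) Choose $c\in(0,1]$ so that the vector with entries $2c\,w_i^Tx/\sqrt\varphi$ has norm $2\sqrt{|I|}$. Round its entries towards zero to obtain $k$. The rounding error has norm at most $\sqrt{|I|}$, so $|I|\le\|k\|^2\le4|I|$. Moreover, $k_i\,w_i^Tx\ge\frac{\sqrt\varphi}{2}k_i^2$ for each $i$. Summation gives the assertion.

(ii) The number in question is at most $2^t\big(\sum_{l\in\mathbb Z}2^{-l^2}\big)^{|I|}$, and the sum is less than $9/4$. □

At an optimal vertex $z$ of a relaxation, Horst and Raber compute the residual

$$\max\{-\lambda_1(U(z)),\ \lambda_{n-1}(U(z))\}.\tag{3.1}$$

They remove a cube or simplex around $z$ whose size is proportional to (3.1), branch on its facets, and stop when (3.1) is small. If $\Lambda$ bounds $\lambda_n(U(z))$ on $P$, an $(\infty,\varepsilon)$-solution has residual at most $\varepsilon\Lambda$. Conversely, a small residual does not imply relative accuracy. The matrix $\mathrm{Id}/n$ has trace one and residual $1/n$, although all its eigenvalues coincide.

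**REMARK 3.1.** A polynomial bound cannot come from refining a partition until all its sets are small. Let $\varepsilon<1/4$, and let a convex set of $(\infty,\varepsilon)$-unary matrices contain $xx^T$ and $yy^T$, where $x,y$ are unit vectors at an angle $\vartheta\le\pi/2$. The eigenvalues of the midpoint give $\tan^2(\vartheta/2)\le\varepsilon$, and hence $\sin\vartheta\le2\sqrt\varepsilon$. A double cap of angle $\vartheta$ occupies at most the fraction $(\sin\vartheta)^{n-1}$ of the sphere. So at least $(4\varepsilon)^{-(n-1)/2}$ such sets are needed to cover $\mathcal U_n$.

## 4. Valid cuts for relative accuracy

Let $K=\{z\in P:U(z)\succeq0\}$. For a unit vector $u$, define the convex function

$$g_u(z)=\|\Pi_uU(z)\Pi_u\|_p-\varepsilon\,u^TU(z)u,$$

and consider the convex program

$$\mu(u)=\min\{h^Tz:z\in K,\ g_u(z)\le0\}.\tag{4.1}$$

If it is feasible, let $z(u)$ be a minimizer. Otherwise put $\mu(u)=\infty$. By Lemma 3.1, $U(z(u))$ is $(p,\varepsilon)$-unary. Bounding the compression of a matrix to $u^\perp$ is a device known from local methods for rank constraints (Sun and Dai, 2017). Our task is to find a direction with $\mu(u)\le\mu^*$. The next result shows what is learned from a direction which fails.

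**PROPOSITION 4.1.** *There is a matrix $W(u)$ in*

$$\mathcal W_u=\{W\succeq0: Wu=0,\ \|W\|_{p'}\le1\}$$

*such that every $z\in K$ with $h^Tz<\mu(u)$ satisfies*

$$U(z)\ne0\quad\text{and}\quad W(u)\cdot U(z)\ge\varepsilon\,u^TU(z)u.\tag{4.2}$$

*For $p=\infty$, one can take $\operatorname{tr}W(u)=1$.*

*Proof.* If no such $z$ exists, any element of $\mathcal W_u$ will do. Otherwise, by convexity, these points are dense in the compact convex set $K'=\{z\in K:h^Tz\le\mu(u)\}$. At each of them $g_u>0$, which implies $U(z)\ne0$. Consequently $g_u\ge0$ on $K'$.

Duality of the Schatten norms and the minimax theorem give

$$\max_{W\in\mathcal W_u}\ \min_{z\in K'}\ \big(W\cdot U(z)-\varepsilon\,u^TU(z)u\big)=\min_{z\in K'}g_u(z)\ge0.\tag{4.3}$$

Let $W(u)$ be a maximizer. For $p=\infty$, add a nonnegative multiple of $\Pi_u$ to make its trace one. This preserves (4.2), since $U(z)\succeq0$. □

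To *test* $u$ means to solve the two convex subproblems (4.1) and (4.3). The case distinction in the proof requires only $\min\{h^Tz:z\in K\}$, which is computed once. We say that a tested direction $u$ *covers* a unit vector $x$ if

$$x^TW(u)x<\varepsilon(u^Tx)^2.\tag{4.4}$$

**PROPOSITION 4.2.** *Suppose that every unit vector is covered by one of finitely many tested directions, and let $\bar u$ minimize $\mu(u)$ among them. If $\mu(\bar u)=\infty$, then $F=\emptyset$. Otherwise $z(\bar u)$ is a $(p,\varepsilon)$-solution.*

*Proof.* It suffices to show that $\mu(\bar u)\le\mu^*$. If this fails, an optimal solution $z^*$ exists and satisfies (4.2) for every tested $u$. Then $U(z^*)=xx^T$ with $x\ne0$, and $x/\|x\|$ is not covered. This is a contradiction. □

Inequality (4.4) is linear in $xx^T$. The corresponding halfspaces form an outer approximation of $\mathcal U_n\setminus\{0\}$, and $\mu(u)$ is a lower bound for the objective on the part of $K$ belonging to the halfspace of $u$. It remains to choose the directions.

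From now on, $w_1,\dots,w_{n-1}$ denotes an orthonormal basis of $u^\perp$ consisting of eigenvectors of $W(u)$, with eigenvalues $\omega_1\ge\dots\ge\omega_{n-1}\ge0$.

## 5. Algorithm using the spectral norm

Let $p=\infty$, so that $\sum_i\omega_i=1$. Set

$$q=\Big\lceil\frac1{2\varepsilon}\Big\rceil+1,\qquad\delta=\frac{\varepsilon}{4q},\qquad T=\big\lceil8\varepsilon^{-2}\ln(2n^q)\big\rceil.$$

The *successors* of a tested direction $u$ are the unit vectors

$$u_i^\pm=\frac{u\pm\sqrt\delta\,w_i}{\sqrt{1+\delta}},\qquad i=1,\dots,n-1.$$

**LEMMA 5.1.** *If $u$ does not cover the unit vector $x$, then*

$$\sum_{i,\pm}\frac{\omega_i}{2}\,(x^Tu_i^\pm)^{2q}\ge e^{\varepsilon^2/8}\,(x^Tu)^{2q}.$$

*Proof.* Put $\alpha=u^Tx$ and $y_i=w_i^Tx$. By assumption, $\sum_i\omega_iy_i^2\ge\varepsilon\alpha^2$. In the binomial expansions below, the odd terms cancel and the even terms are nonnegative. Therefore

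$$\sum_{i,\pm}\frac{\omega_i}{2}(\alpha\pm\sqrt\delta\,y_i)^{2q}\ge\alpha^{2q}+q(2q-1)\delta\,\alpha^{2q-2}\sum_i\omega_iy_i^2\ge\big(1+q(2q-1)\delta\varepsilon\big)\alpha^{2q}.$$

Since $(2q-1)\varepsilon\ge1+\varepsilon$, the last factor is at least $1+\xi$, where $\xi=\varepsilon(1+\varepsilon)/4\le\varepsilon/2$. Finally,

$$\ln\frac{1+\xi}{(1+\delta)^q}\ge\xi-\frac{\xi^2}{2}-\frac\varepsilon4\ge\frac{\varepsilon^2}{8}.\qquad\square$$

The threshold $(2q-1)\varepsilon>1$ is the one in the argmax principle of Jeronimo et al. (2026a, b). They obtain it from the second-order condition at a maximizer of a form of high degree, built from the solution of a sum-of-squares relaxation. Here the same expansion is used to move a weighted set of directions. Neither a relaxation of high degree nor a maximizer is required. The set is kept small by Lemma 3.2, as in the recombination method of Litterer and Lyons (2012) for cubature.

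**ALGORITHM 1**

> **Initialization:** let $\nu_0$ give weight $1/n$ to each coordinate vector $e_1,\dots,e_n$
>
> **for** $t=0$ **until** $T-1$
>
> - test every $u$ in the support of $\nu_t$
> - replace each such $u$ by its successors $u_i^\pm$, with weights $\nu_t(u)\,\omega_i/2$
> - reduce the resulting measure by Lemma 3.2, and call it $\nu_{t+1}$
>
> **end for**
>
> **if** $\mu(u)=\infty$ for all tested $u$ **then** report $F=\emptyset$
>
> **else** return $z(u)$ for a tested $u$ with least $\mu(u)$

**PROPOSITION 5.1.** *Algorithm 1 solves (UP) to accuracy $(\infty,\varepsilon)$. The number of tests is at most*

$$T\binom{n+2q-1}{2q}=O\big(\varepsilon^{-3}\,n^{1/\varepsilon+4}\log n\big).$$

*Apart from the tests and one eigenvalue decomposition per test, it uses $n^{O(1/\varepsilon)}$ arithmetic operations.*

*Proof.* Suppose that a unit vector $x$ is covered by no tested direction, and put

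$$M_t=\sum_u\nu_t(u)(u^Tx)^{2q}.$$

Convexity gives $M_0=\frac1n\sum_i(x_i^2)^q\ge n^{-q}$. The reduction step preserves the integral of the form $u\mapsto(u^Tx)^{2q}$. Hence Lemma 5.1 yields $M_{t+1}\ge e^{\varepsilon^2/8}M_t$, and so $M_T\ge2$. But $\nu_T$ is a probability measure on unit vectors, which implies $M_T\le1$. Thus every unit vector is covered, and Proposition 4.2 applies.

Each $\nu_t$ has at most $\binom{n+2q-1}{2q}\le n^{2q}$ support points, and $2q<1/\varepsilon+4$. The reductions are carried out by Gaussian elimination on matrices with at most $n^{2q}$ rows and $2n^{2q+1}$ columns. □

Randomization halves the exponent and removes the need to store a measure. A *walk* starts at a uniformly chosen coordinate vector $u_0$. For $t=0,\dots,T-1$, it tests $u_t$ and moves to the successor $(u_t)_i^\pm$ with probability $\omega_i/2$.

**PROPOSITION 5.2.** *Let $0<\eta<1$. With probability at least $1-\eta$, performing $\lceil2n^q\ln(1/\eta)\rceil$ independent walks and applying the output rule of Algorithm 1 solves (UP) to accuracy $(\infty,\varepsilon)$.*

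*Proof.* We need a tested $u$ with $\mu(u)\le\mu^*$. This is automatic if $F=\emptyset$, or if an optimal solution has $U(z^*)=0$. Otherwise $U(z^*)$ is a positive multiple of $xx^T$ with $\|x\|=1$. By Proposition 4.1, it suffices to cover $x$.

For one walk, let $\pi_t$ be the probability that $u_t$ is the first direction covering $x$. Let $M_t$ be the expectation of $(u_t^Tx)^{2q}$ times the indicator that none of $u_0,\dots,u_{t-1}$ covers $x$. Lemma 5.1 gives

$$M_{t+1}\ge e^{\varepsilon^2/8}(M_t-\pi_t).$$

Multiplying by $e^{-(t+1)\varepsilon^2/8}$ and summing, we obtain

$$\sum_{t<T}\pi_t\ge M_0-e^{-T\varepsilon^2/8}M_T\ge\tfrac12n^{-q}.$$

The assertion follows by independence. □

The tests can also be carried out by linear programs and eigenvalue decompositions, the tools used by Horst and Raber. The argument is that of Blackwell's (1956) approachability theorem.

**PROPOSITION 5.3.** *Let $\gamma,\Omega>0$ with $\|U(z)\|_2\le\Omega$ on $P$. Each test in Algorithm 1 can be replaced by at most $N=\lceil4n\Omega^2/\gamma^2\rceil$ linear programs with $m+1$ inequalities and as many eigenvalue decompositions. The algorithm then correctly reports $F=\emptyset$ or returns $z\in P$ with*

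$$h^Tz\le\mu^*,\qquad\lambda_1(U(z))\ge-\gamma,\qquad\lambda_{n-1}(U(z))\le\varepsilon\lambda_n(U(z))+\gamma.$$

*Proof.* The block diagonal matrix

$$Y(z)=\operatorname{diag}\big(\Pi_uU(z)\Pi_u-\varepsilon(u^TU(z)u)\Pi_u,\ -U(z)\big)$$

is affine in $z$. On $P$ it satisfies $\|Y(z)\|_2^2\le((1+\sqrt n)^2+1)\Omega^2\le4n\Omega^2$. Write $R_+$ for the positive part of a symmetric matrix $R$. Starting from $R^0=0$, solve for $i=1,\dots,N$

$$\mu_i=\min\{h^Tz:z\in P,\ R^{i-1}_+\cdot Y(z)\le0\},$$

and put $R^i=R^{i-1}+Y(z^i)$ for a minimizer $z^i$. Stop with $\mu_i=\infty$ if a program is infeasible. Define $\mu(u)=\max_i\mu_i$.

Suppose that all $N$ programs are feasible. Since $\|R_+\|_2$ is the distance from $R$ to the negative semidefinite cone,

$$\|R^i_+\|_2^2\le\|R^{i-1}_++Y(z^i)\|_2^2\le\|R^{i-1}_+\|_2^2+4n\Omega^2.$$

The average $z(u)$ of the $z^i$ therefore satisfies $Y(z(u))=R^N/N\preceq\gamma\,\mathrm{Id}$. By interlacing, it has the two stated eigenvalue properties. Also $h^Tz(u)\le\mu(u)$.

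Whether or not all programs are feasible, choose $i$ with $\mu_i=\mu(u)$ and write $R^{i-1}_+=\operatorname{diag}(W,V)$. Then $Wu=0$. A point $z\in F$ with $h^Tz<\mu(u)$ violates the additional inequality of the $i$-th program. That is,

$$W\cdot U(z)-\varepsilon(\operatorname{tr}W)\,u^TU(z)u>V\cdot U(z)\ge0.$$

If $W=0$, there is no such point, and we take $W(u)=\Pi_u/(n-1)$. Otherwise we take $W(u)=W/\operatorname{tr}W$. In both cases (4.2) holds for all $z\in F$ with $h^Tz<\mu(u)$. This is all that the proofs of Propositions 4.2 and 5.1 require in order to give $\min_u\mu(u)\le\mu^*$. □

## 6. Algorithm using the Frobenius norm and other Schatten norms

Let $1<p<\infty$ and $\kappa=n^{1/p}/\varepsilon$. An $(\infty,1/\kappa)$-unary matrix is $(p,\varepsilon)$-unary, so Algorithm 1 already gives the bound $\exp(O(\kappa\log n))$. We now remove the logarithm.

If $8\kappa>n$, no new algorithm is needed. Algorithm 1 with accuracy $1/\kappa$ then makes at most $T\,2^{n+2q}=\exp(O(\kappa))$ tests. For the rest of the construction assume that $8\kappa\le n$.

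A node will be a vector $a$ with $0<\|a\|\le1$. It is responsible for the unit vectors $x$ satisfying

$$a^Tx\ge\|a\|^2,\tag{6.1}$$

and we call $s=\|a\|^2$ its *level*. A failed test allows the level to be raised, and doubling the level becomes cheaper as the level grows. An increment argument of this kind is used for reweightings of pseudo-distributions by Barak et al. (2017). Put

$$\varphi(s)=(\varepsilon s/2)^{p'},\qquad L(s)=\lceil s/\varphi(s)\rceil,\qquad L_0=\lceil8\kappa\rceil\le n.$$

**ALGORITHM 2**

> **Initialization:** let the list $\mathcal N$ contain the *roots*, namely the elements of $B(e,I,1/n)$, where $e$ is the standard basis and $I$ runs through the cyclic intervals of length $L_0$ in $\{1,\dots,n\}$
>
> **while** $\mathcal N\ne\emptyset$ **do**
>
> - remove a node $a$ from $\mathcal N$, set $s\leftarrow\|a\|^2$ and $u\leftarrow a/\|a\|$
> - test $u$ and compute $w_1,\dots,w_{n-1}$
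> - set $I_j\leftarrow\{i:\max(0,j-L(s))<i\le j\}$ for $j=1,\dots,n-1$
> - for each $v\in\bigcup_jB(w,I_j,\varphi(s))$ with $\|a+v\|\le1$, add the *child* $a+v$ to $\mathcal N$
>
> **end while**
>
> apply the output rule of Algorithm 1

**LEMMA 6.1.** *Every unit vector $x$ satisfies (6.1) for some root. If $x$ satisfies (6.1) for a node $a$ and is not covered by $a/\|a\|$, then it satisfies (6.1) for a child of $a$.*

*Proof.* By averaging, some cyclic interval $I$ of length $L_0$ has $\sum_{i\in I}x_i^2\ge L_0/n$. Lemma 3.3(i) gives the first assertion.

For the second, put $y_i=w_i^Tx$, $\tau=\varepsilon s/2$ and $\varphi=\varphi(s)=\tau^{p'}$. By (6.1), $(u^Tx)^2\ge s$. Since $x$ is not covered, $\sum_i\omega_iy_i^2\ge2\tau$. Let $r$ be the number of eigenvalues $\omega_i\ge\tau$. The other eigenvalues contribute at most $\tau$ to this sum. Hence $r\ge1$ and

$$\sum_{i\le r}\omega_iy_i^2\ge\tau,\qquad\sum_{i\le r}\omega_i\le\tau^{1-p'}\sum_{i\le r}\omega_i^{p'}\le\tau^{1-p'}.$$

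It follows that $\sum_{i\le r}\omega_i(y_i^2-\varphi)\ge0$. With $S_j=\sum_{i\le j}(y_i^2-\varphi)$, summation by parts turns this into

$$\sum_{j<r}(\omega_j-\omega_{j+1})S_j+\omega_rS_r\ge0.$$

So $S_j\ge0$ for some $j\ge1$. Take the least such $j$. Then $S_i\le0$ for $0\le i<j$, and therefore $\sum_{i\in I_j}y_i^2\ge\varphi|I_j|$.

Lemma 3.3(i) supplies $v\in B(w,I_j,\varphi)$ with $v^Tx\ge\|v\|^2$. As $v\perp a$, we get $(a+v)^Tx\ge\|a+v\|^2$. This also forces $\|a+v\|\le1$, so $a+v$ is a child. □

**PROPOSITION 6.1.** *For $1<p<\infty$, (UP) can be solved deterministically to accuracy $(p,\varepsilon)$ with at most $\exp(C_p\,n^{1/p}/\varepsilon)$ tests, where $C_p$ depends only on $p$. Algorithm 2 achieves this when $8\kappa\le n$.*

*Proof.* The case $8\kappa>n$ was settled above. In the other case, the roots have levels between $s_0=2\kappa/n\ge1/n$ and $1$, and $\varphi(s_0)=1/n$. Each step raises the level by at least $1/(4n)$, so the algorithm is finite. By Lemma 6.1, every unit vector is covered, and Proposition 4.2 proves correctness.

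To count the nodes, fix one of level $s$ and write $L=L(s)$. Say that a child has *weight* $t$ if its integer vector satisfies $\|k\|^2=t$. Since $t\le4L$ and $\varphi(s)\le s$, the level of the child is

$$s'=s+t\varphi(s)/4\le3s.$$

There are two kinds of children.

- If $j\le L$, then $t\ge j$, so $k$ is supported in the first $t$ coordinates. By Lemma 3.3(ii), all these $j$ together give at most $(9/2)^t$ children of weight $t$.
- If $j>L$, then $t\ge L$, so $s'\ge5s/4$. These $j$ give at most $n(9/2)^t$ children of weight $t$.

Define

$$\Phi(s)=\int_s^\infty\frac{d\sigma}{\varphi(\sigma)}=\frac{(p-1)s}{\varphi(s)},\qquad G(s)=2e^{\beta\Phi(s)}s^{-\alpha},$$

where $\beta=4\cdot3^{p'}\ln27$ and $\alpha=\ln n/\ln(5/4)$. We have

$$\Phi(s)-\Phi(s')\ge\frac{s'-s}{\varphi(3s)}=\frac{t}{4\cdot3^{p'}}.$$

Thus $G(s')\le27^{-t}G(s)$ for a child of the first kind, and $G(s')\le27^{-t}G(s)/n$ for a child of the second kind. The sum of $G$ over all children is consequently at most

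$$2\sum_{t\ge1}6^{-t}\,G(s)=\tfrac25G(s).$$

Since $G(s)\ge2$, induction from the leaves shows that the subtree of the node has at most $1+\frac25G(s)\le G(s)$ nodes.

The function $G$ is decreasing, and $G(s_0)\le2e^{2\beta(p-1)\kappa}n^\alpha$. By Lemma 3.3(ii), there are at most $n\sum_{t\le4L_0}(9/2)^t$ roots. The product of these two bounds is $\exp(O_p(\kappa))$, because $\ln^2n=O_p(n^{1/p})$. □

## 7. Lower bounds

Suppose that $U(P)$ contains no $(p,\varepsilon)$-unary matrix. An algorithm of accuracy $(p,\varepsilon)$ must then report infeasibility. By a *separating cover* we mean a family of convex subsets of $\mathcal S_n$, each disjoint from $U(P)$, whose union contains $\mathcal U_n\setminus\{0\}$.

Algorithms 1 and 2 produce such a cover with one set per test, namely

$$\{U\succeq0:W(u)\cdot U<\varepsilon\,u^TUu\}.$$

So do the leaves of any finite branching proof of infeasibility whose disjunctions and cuts are convex and valid for $\mathcal U_n$ independently of $P$. Cuts whose validity uses the rows of $A$, such as Ramana's, lie outside this model.

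In Propositions 7.1 and 7.3, $z$ is the coordinate vector of $U$ in an orthonormal basis of $\mathcal S_n$, and the number of inequalities is unrestricted. The counting follows the hiding set argument of Kaibel and Weltge (2015). Proposition 7.2 concerns arbitrary deterministic algorithms and takes the encoding length into account.

We begin with $p=\infty$. Let $\varepsilon\le1/300$, and fix a rational $\theta>0$ with $\rho=\theta^2\in[12\varepsilon,13\varepsilon]$. For $\sigma\in\{\pm1\}^J$ and $S\subset\{1,\dots,J\}$, write $\sigma^S=\prod_{j\in S}\sigma_j$. Let $\mathcal A$ be a family of such sets, and let $E$ be a linear functional on the functions of $\sigma$ with $E(1)=1$. Define

$$U_E=\big(\theta^{|S|+|S'|}E(\sigma^S\sigma^{S'})\big)_{S,S'\in\mathcal A},\qquad f_v=\sum_{S\in\mathcal A}v_S\theta^{|S|}\sigma^S\quad(v\in\mathbb R^{\mathcal A}).$$

Then $v^TU_Ev=E(f_v^2)$. We denote the two largest eigenvalues of a matrix by $\lambda_{\max}\ge\lambda_{\rm sec}$.

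**LEMMA 7.1.** *Let $U_E\succeq0$. Let $v$ be a unit vector supported on sets $S$ for which $S\triangle\{j\}\in\mathcal A$ for all $j$. If $E(f_v^2)>0$ and $\lambda_{\rm sec}(U_E)\le3\varepsilon E(f_v^2)$, then the numbers $t_j=E(\sigma_jf_v^2)/E(f_v^2)$ satisfy $\frac12\le|t_j|\le1$.*

*Proof.* We have $\sigma_jf_v=f_w$ for a vector $w$ with $\|w\|\le1/\theta$. If $\alpha^2+\beta^2=1$, then

$$(\alpha v+\beta w)^TU_E(\alpha v+\beta w)=(1+2\alpha\beta t_j)\,E(f_v^2).$$

Positive semidefiniteness gives $|t_j|\le1$. Now choose $\alpha,\beta$ so that $\alpha v+\beta w$ is orthogonal to a leading eigenvector of $U_E$. Then

$$(1-|t_j|)E(f_v^2)\le\lambda_{\rm sec}(U_E)\Big(1+\frac1\rho\Big)\le\frac{6\varepsilon}{\rho}E(f_v^2)\le\tfrac12E(f_v^2).\qquad\square$$

We use the lemma of Johnson and Lindenstrauss (1984) in the following form. There is an absolute constant $C$ such that, for $0<\eta<1$ and $n\ge C\eta^{-2}\ln M$, any $M\ge2$ unit vectors can be mapped into $\mathbb R^n$ so that all inner products, including squared norms, change by at most $\eta$.

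**PROPOSITION 7.1.** *There are absolute constants $c,\varepsilon_0>0$ with the following property. For $\varepsilon\le\varepsilon_0$ and $n\ge\varepsilon^{-7}$, there is a polytope in $\mathcal S_n$ which contains no $(\infty,\varepsilon)$-unary matrix and whose separating covers all have at least $n^{c/\varepsilon}$ members.*

*Proof.* Let $J=\lfloor\ln n/(4\rho)\rfloor$, and let $\mathcal A$ consist of all subsets. The vectors $x_\sigma=(\theta^{|S|}\sigma^S)_S$ have squared norm $r=(1+\rho)^J$. Note that $r\le2^{0.08J}$ and $r^2\le\sqrt n$.

Let $\mathcal M$ be the polytope of probability measures $\nu$ on $\{\pm1\}^J$ with $\nu(\sigma)\le2^{-0.9J}$ for all $\sigma$. For $\nu\in\mathcal M$, the matrix $X_\nu=\sum_\sigma\nu(\sigma)x_\sigma x_\sigma^T$ equals $U_E$, where $E$ is expectation under $\nu$. Its entry at $(\emptyset,\emptyset)$ is one, so $\lambda_{\max}(X_\nu)\ge1$. We claim that

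$$\lambda_{\rm sec}(X_\nu)>3\varepsilon\,\lambda_{\max}(X_\nu).\tag{7.1}$$

Suppose not, and let $v$ be a leading unit eigenvector. Since $f_v(\sigma)^2=(v^Tx_\sigma)^2\le r$, the probability measure $f_v^2\nu/\lambda_{\max}(X_\nu)$ has atoms of size at most $2^{-0.82J}$. Its entropy is therefore at least $0.82J$ bits. By Lemma 7.1, under this measure each coordinate takes one of its two values with probability at most $1/4$, and so has entropy below $0.812$ bits. This contradicts subadditivity of entropy and proves (7.1).

Apply the Johnson–Lindenstrauss lemma to the $2^J$ vectors $x_\sigma/\sqrt r$ with $\eta=\varepsilon/r$. Its hypothesis holds, because $CJr^2/\varepsilon^2\le C\varepsilon^{-3}\sqrt n\ln n\le n$ when $n\ge\varepsilon^{-7}$ and $\varepsilon_0$ is small. After rescaling, we obtain nonzero vectors $y_\sigma\in\mathbb R^n$ with

$$|y_\sigma^Ty_{\sigma'}-x_\sigma^Tx_{\sigma'}|\le\varepsilon\quad\text{for all }\sigma,\sigma'.$$

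Our polytope consists of the matrices $Y_\nu=\sum_\sigma\nu(\sigma)y_\sigma y_\sigma^T$, $\nu\in\mathcal M$.

The nonzero eigenvalues of $Y_\nu$ are those of the Gram matrix $\big(\sqrt{\nu(\sigma)\nu(\sigma')}\,y_\sigma^Ty_{\sigma'}\big)$, and likewise for $X_\nu$. The two Gram matrices differ by at most $\varepsilon$ in the Frobenius norm. Weyl's inequality, (7.1) and $\lambda_{\max}(X_\nu)\ge1$ give

$$\lambda_{\rm sec}(Y_\nu)>3\varepsilon\lambda_{\max}(X_\nu)-\varepsilon\ge\varepsilon\big(\lambda_{\max}(X_\nu)+\varepsilon\big)\ge\varepsilon\lambda_{\max}(Y_\nu).$$

Hence no $Y_\nu$ is $(\infty,\varepsilon)$-unary.

A convex set which contains $y_\sigma y_\sigma^T$ for at least $2^{0.9J}$ indices $\sigma$ contains their average, and this average lies in the polytope. A separating cover therefore has at least $2^{0.1J}\ge n^{c/\varepsilon}$ members. □

The exponential time hypothesis states that, for some $c_0>0$, 3-SAT in $J$ variables cannot be decided in time $O(2^{c_0J})$. By the sparsification lemma (Impagliazzo et al., 2001) and the linear-size reduction of Schaefer (1978), the same then holds, with another constant, for the problem of making exactly one of the three literals in each clause true.

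**PROPOSITION 7.2.** *Assume the exponential time hypothesis. There are $c,\varepsilon_0>0$ such that, for each fixed $\varepsilon\le\varepsilon_0$, no deterministic algorithm distinguishes the following two cases in time $O\big(N^{c/(\varepsilon\ln(1/\varepsilon))}\big)$ for rational unary programs of encoding length $N$:*

(i) *$F\ne\emptyset$;*

(ii) *$U(P)$ contains no $(\infty,\varepsilon)$-unary matrix.*

*Proof.* Take an exactly-one-in-three instance with $J\ge1/\varepsilon$ variables. Write each clause as $l_1+l_2+l_3=-1$, where each literal $l_i$ has the form $\pm\sigma_j$. Let $\ell=\lceil6\rho J\rceil$, and let $\mathcal A$ consist of the sets of size at most $\ell$.

The variables of the unary program are $z_S=E(\sigma^S)\in[-1,1]$ for $1\le|S|\le2\ell$, and $E$ is extended by zero on larger sets. We put $U(z)=U_E$ and $h=0$. For every clause and every $S$ with $|S|\le2\ell-2$, we impose

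$$E\big(\sigma^S(l_1+l_2+l_3+1)\big)=0.\tag{7.2}$$

Evaluation at a satisfying assignment gives a point of $F$.

Conversely, let $U(z)$ be $(\infty,\varepsilon)$-unary for some $z\in P$. Let $U'$ be its principal block on the sets of size less than $\ell$. Then $\lambda_{\max}(U')\ge1$. The complementary principal block has trace $\binom J\ell\rho^\ell\le(e/6)^\ell\le\frac12$. The largest eigenvalue of a positive semidefinite matrix is at most the sum of those of two complementary principal blocks. Hence

$$\lambda_{\max}(U(z))\le\tfrac32\lambda_{\max}(U').$$

Lemma 7.1 thus applies to a leading unit eigenvector $v$ of $U'$. Since $f_v^2$ has degree at most $2\ell-2$, (7.2) shows that $(t_1,\dots,t_J)$ satisfies all clause equations. Replacing each $t_j$ by its sign changes a clause sum by at most $3/2$ and makes it an odd integer. The sum therefore remains $-1$, and the instance is satisfiable.

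Finally, $n=|\mathcal A|\le(eJ/\ell)^\ell=\exp(O(\varepsilon\ln(1/\varepsilon)J))$. The encoding length and the construction time are $O_\varepsilon((nJ)^{O(1)})$. For sufficiently small $c$ and $\varepsilon_0$, an algorithm as in the statement would contradict the hypothesis. □

**PROPOSITION 7.3.** *Let $1<p<\infty$, let $n$ be sufficiently large in terms of $p$, and let $n^{1/p-1}\le\varepsilon\le1$. There is a polytope in $\mathcal S_n$ which contains no $(p,\varepsilon)$-unary matrix and whose separating covers all have at least $\exp\big(n^{1/p}/(100\varepsilon)\big)$ members.*

*Proof.* Put $k=\lceil65\varepsilon n^{1-1/p}\rceil$ and $M=\lfloor e^{n/k}\rfloor$. For large $n$ we have $65\le k\le66\varepsilon n^{1-1/p}\le n$, and

$$M/k\ge\exp\big(n^{1/p}/(100\varepsilon)\big).$$

Choose $\sigma^1,\dots,\sigma^M$ independently and uniformly from $\{\pm1\}^n$. For a unit vector $v$ and an independent standard normal variable $g$,

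$$\mathbb E\,e^{(v^T\sigma^i)^2/4}=\mathbb E\,e^{g\,v^T\sigma^i/\sqrt2}\le\mathbb E\,e^{g^2/4}=\sqrt2.$$

For a fixed set $I$ of $k$ indices, the event $\sum_{i\in I}(v^T\sigma^i)^2>16n$ thus has probability at most $2^{k/2}e^{-4n}$.

The unit sphere has a $\frac14$-net with at most $9^n$ points. The largest eigenvalue of a positive semidefinite matrix is at most twice the maximum of its quadratic form on this net. There are at most $M^k\le e^n$ sets $I$, and $e^n9^n2^{n/2}e^{-4n}<1$. We can therefore fix the $\sigma^i$ so that all matrices

$$X_I=\frac1{kn}\sum_{i\in I}\sigma^i(\sigma^i)^T,\qquad|I|=k,$$

have largest eigenvalue at most $32/k$.

Let the polytope be their convex hull. Each of its members is positive semidefinite, has trace one, and satisfies $\lambda_n\le32/k\le\frac12$. By Hölder's inequality,

$$\|(\lambda_1,\dots,\lambda_{n-1})\|_p\ge\tfrac12n^{1/p-1}>\frac{32\varepsilon}{k}\ge\varepsilon\lambda_n.$$

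So no member is $(p,\varepsilon)$-unary. A convex set disjoint from the polytope contains $\sigma^i(\sigma^i)^T/n$ for fewer than $k$ indices $i$. Hence a separating cover has at least $M/k$ members. □

## 8. Conclusion

Convergent outer approximation for unary programs does not require exponentially many subproblems at a fixed accuracy. Relative accuracy $\varepsilon$ in the spectral norm is reached with $n^{O(1/\varepsilon)}$ subproblems, and in the Schatten $p$-norm, $1<p<\infty$, with $\exp(O_p(n^{1/p}/\varepsilon))$. In the ranges stated in Section 7, methods based on convex covers cannot improve either exponent by more than a constant factor.

The upper bounds count exactly solved subproblems. We have not analysed rounding errors or carried out numerical experiments, and the constants of Algorithm 2 are large. As with other outer approximation methods, the returned point need not be exactly unary, so its objective value may lie below $\mu^*$. Two questions remain open here: the best constant in the exponent of $n^{\Theta(1/\varepsilon)}$, and whether the factor $\ln(1/\varepsilon)$ in Proposition 7.2 can be removed.
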